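# The Price of an Unknown Support in Ensemble Estimation of Information Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble estimators of divergence functionals avoid boundary correction by assuming that the boundary bias of a kernel has an expansion of order $r$ in the bandwidth. We determine when this assumption permits the parametric rate. The two densities are $s$-Hölder with $s\ge r$, and are bounded above and below on a common unknown support in $[0,1]^d$. The integrand is smooth and is not a function of the density ratio alone. This includes entropies and the $L_2^2$ divergence, and excludes $f$-divergences. We prove that the parametric rate is attainable if and only if $r\ge d/2$, and that asymptotically linear estimation is possible if and only if $r>d/2$. Below these thresholds, each estimator fails at some fixed support with infinitely differentiable densities. For $r<d/2\le s$, the minimax mean squared error from $N$ samples is of order $N^{-4r/(2r+d)}$. Thus, for these functionals, the threshold $d/2$ of Moon, Sricharan, Greenewald and Hero cannot be lowered under their boundary assumption. Our estimator reaches it without their restriction on the form of the integrand.

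## I. Introduction

Smooth integral functionals of densities on a known cube can be estimated with mean squared error (MSE) $O(1/N)$ once the densities have more than $d/4$ derivatives [1]–[4]. In applications the support is seldom known. Moon, Sricharan, Greenewald and Hero [5] addressed this with EnDive, a weighted ensemble of kernel plug-in estimators. Their assumption $\mathcal A.5$ replaces knowledge of the boundary by an expansion of order $r=\lfloor s\rfloor$ for the boundary bias, where $s$ is the smoothness of the densities.

They state the parametric rate for $s\ge d$ in general, and for $s>d/2$ when the derivatives of the integrand are monomials. They leave open the extension of the second result to other integrands. They give no lower bound, so their work does not decide whether the distance between $d/2$ and $d/4$ comes from the estimator or from the problem.

We show that it comes from the problem, for every smooth integrand that depends on more than the density ratio. For densities bounded above and below on a common support, with $s\ge r$, our contributions are as follows.

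1. For $r\le d/2$, we prove a minimax lower bound of order $N^{-4r/(2r+d)}$. The supports in the proof satisfy all of $\mathcal A.5$, and the densities are infinitely differentiable.
2. We show that the obstruction does not rely on uniformity. If $r<d/2$, every estimator misses the parametric rate at some fixed model. If $r=d/2$, no estimator is asymptotically linear at every model.
3. We construct an estimator that matches the lower bound when $s\ge d/2$. For every smooth integrand it has the parametric rate when $r\ge d/2$, and it obeys a central limit theorem when $r>d/2$.

The lower bound also shows that the condition $s>d/2$ in [5] is insufficient in odd dimensions $d\ge5$.

### A. Related Work

Optimally weighted ensembles for entropy estimation are due to Sricharan et al. [6]. The boundary assumption of [5] was later used for mutual information [7], and a version of it for nearest neighbor estimators [8]. We know of no earlier lower bound that exploits it. The bounds of Bickel and Ritov [1], Birgé and Massart [2] and Krishnamurthy et al. [4] perturb a density on a fixed support. They give nothing beyond $1/N$ when $s\ge d/4$.

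Berrett and Samworth [9] obtained efficient weighted nearest neighbor estimators for general two-sample functionals. Han et al. [10] found minimax rates for entropy without a lower bound on the density. The smoothness conditions in both papers concern the density on the whole space, so a jump at the boundary counts against them. Estimation of the volume of a support has been studied under geometric assumptions such as convexity or a rolling ball condition [11], [12]. Assumption $\mathcal A.5$ imposes no such geometry. For $f$-divergences one can work directly with the density ratio [13], [14], and our lower bounds do not apply to them.

Several of our tools are standard. The lower bounds use the second moment method for mixtures, as in [1], [2], and Matérn's thinning of a Poisson process [15]. Superposing perturbations to defeat an estimator at a single distribution goes back at least to Ritov and Bickel [16]. The estimator combines pair statistics [1], ensemble weights [5], [6], least-squares ratio fitting [17] and a first-order correction [18].

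### B. Organization and Notation

Section II gives the model and the lower bounds. Section III gives the estimator. Section IV combines them and compares the result with [5]. Full proofs are in the appendices.

Let $\mathcal U=[0,1]^d$. Distances are in the maximum norm, cubes are axis-parallel, and $|S|$ is Lebesgue measure. We write $P(w)=\int w\,dP$ and use $\mathbb V$ for variance.

For an integer $k$, $\|w\|_k$ is the $C^k(\mathcal U)$ norm. For noninteger $s$, $\|w\|_s$ is $\|w\|_{\lfloor s\rfloor}$ plus the largest $(s-\lfloor s\rfloor)$-Hölder seminorm of the derivatives of order $\lfloor s\rfloor$. Constants $c,C>0$ may depend on the fixed parameters of the problem but not on the sample sizes.

## II. Lower Bounds for an Unknown Support

We observe independent i.i.d. samples $\mathbf Y_1,\dots,\mathbf Y_{N_1}$ from $f_1$ and $\mathbf X_1,\dots,\mathbf X_{N_2}$ from $f_2$. Put $N=\max(N_1,N_2)$ and $n=\min(N_1,N_2)$. The target is

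$$G=\int_S g(f_1,f_2)f_2\,dx=\int_S\varphi(f_1,f_2)\,dx,\qquad \varphi(x,y)=y\,g(x,y),$$

where $S$ is the common support and $g\in C^\infty((0,\infty)^2)$.

### A. The Model

Fix an integer $r\ge1$, a real $s\ge r$, and constants $0<\epsilon_0<1<\epsilon_\infty$. Fix a bounded kernel $K\ge0$ with integral one and support in $[-\frac12,\frac12]^d$, such as the uniform kernel. A *model* is a triple $M=(S,F_1,F_2)$ with the following properties.

- $S\subset\mathcal U$ is closed, and $f_i=F_i1_S$ is a probability density for $i=1,2$.
- $\epsilon_0\le F_i\le\epsilon_\infty$ on $\mathcal U$, and $\|F_i\|_s\le K_H$.
- $S$ satisfies $\mathcal A.5(r)$. That is, for all integers $t\ge1$ and $0\le q\le r$, and all $p_x(u)=\sum_{|\alpha|\le q}w_\alpha(x)u^\alpha$ with $w_\alpha\in C^{r-q}(\mathcal U)$, there are constants $e_i$ such that, as $h\to0$,

$$v_S(h;p,t):=\int_S\Big(\int K(u)p_x(u)1_{\{x+hu\notin S\}}\,du\Big)^tdx=\sum_{i=1}^{r-q}e_ih^i+o(h^{r-q}).\tag{1}$$

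The setting of [5] is $r=\lfloor s\rfloor$. We read its Hölder assumption in the usual sense, that $f_i$ is the restriction to $S$ of a Hölder function. We take the derivatives of the coefficients in (1) to be continuous.

A minimax statement needs a constant in (1). Let $A_r(S)$ be the least $A$ such that

$$\Big|v_S(h;wu^\alpha,1)-\sum_{i=1}^{k-1}e_ih^i\Big|\le A\|w\|_k\,h^k\tag{2}$$

whenever $k=r-|\alpha|\ge1$, $w\in C^k(\mathcal U)$ and $0<h\le1$.

**Lemma 1.** *If $S$ satisfies $\mathcal A.5(r)$, then $A_r(S)<\infty$.*

*Proof.* For each $h$, the map $w\mapsto v_S(h;wu^\alpha,1)$ is a bounded linear functional on $C^k(\mathcal U)$. By induction on $i$, each $e_i$ is a pointwise limit of bounded linear functionals, so it is bounded by the Banach–Steinhaus theorem. The remainders in (2), divided by $h^k$, are pointwise bounded by (1). The same theorem makes them uniformly bounded. ∎

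Let $\mathcal M$ be the class of models with $A_r(S)\le A$. By Lemma 1, every model belongs to such a class. Write

$$\mathcal R(N_1,N_2)=\inf_{\mathbf T}\sup_{M\in\mathcal M}\mathbb E_M\big[(\mathbf T-G(M))^2\big].$$

### B. Supports That Satisfy the Boundary Condition

A *perforation of $S$ with cost $a$* removes finitely many open cubes of a common side $\ell\le1$. The cubes must be at distance at least $\ell$ from one another and from the complement of $S$. Their total volume must be at most $a\ell^r$.

**Theorem 1.** *The cube $S_0=\mathcal U$ satisfies $\mathcal A.5(r)$. Let $S_j$ be obtained from $S_{j-1}$ by a perforation with cost $a_j$, for finitely or infinitely many $j$, with $\sum_ja_j<\infty$. Then $S=\bigcap_jS_j$ satisfies $\mathcal A.5(r)$, and*

$$A_r(S)\le A_r(\mathcal U)+C\sum_ja_j .$$

### C. Convergence Rate Lower Bounds

The effect of a perforation on $G$ is governed by

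$$\Delta(x,y)=x\varphi_x+y\varphi_y-\varphi=y\,(xg_x+yg_y).$$

Call $g$ *scale dependent* if $\Delta$ is not identically zero on $(\epsilon_0,\epsilon_\infty)^2$. This fails exactly when $g$ is a function of $x/y$ on that square. Scale dependent examples include:

- Shannon entropy, $g=-\ln y$;
- cross entropy, $g=-\ln x$;
- the Rényi entropy integrals, $g=y^{\alpha-1}$ with $\alpha\ne1$;
- the $L_2^2$ divergence, $g=(x-y)^2/y$.

In every lower bound we assume that $A>A_r(\mathcal U)$ and that $K_H$ exceeds a constant depending on $g,d,s,\epsilon_0,\epsilon_\infty$.

**Theorem 2.** *If $g$ is scale dependent and $r\le d/2$, then for all large $N$,*

$$\mathcal R(N_1,N_2)\ge cN^{-4r/(2r+d)}.$$

*For any $g$ and $r$, if $\varphi_x$ is nonconstant on $(\epsilon_0,\epsilon_\infty)^2$, then $\mathcal R\ge c/N_1$ for large $N_1$. The same holds with $\varphi_y$ and $N_2$.*

The rates in [5] concern a fixed support, so a minimax bound alone does not limit them. The next theorem does. Take $N_1=N_2=N$. An estimator $\mathbf T_N$ is *asymptotically linear* at $M$ if there are $\chi_i\in L_2(f_i)$ with $\int\chi_if_i=0$ such that

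$$\mathbf T_N-G(M)=\frac1N\sum_{j=1}^N\big(\chi_1(\mathbf Y_j)+\chi_2(\mathbf X_j)\big)+o_P(N^{-1/2}).\tag{3}$$

Call a model *simple* if $F_1,F_2\in C^\infty(\mathcal U)$ and $S$ is obtained from $\mathcal U$ by finitely many perforations.

**Theorem 3.** *Let $g$ be scale dependent, and let $\mathbf T_N$ be a sequence of estimators. Assume one of the following.*

*(a) $r<d/2$, and $\rho_N>0$ is any sequence with $\rho_N=o(N^{-2r/(2r+d)})$.*

*(b) $r=d/2$, $\rho_N=N^{-1/2}$, and $\mathbf T_N$ is asymptotically linear at every simple model in $\mathcal M$.*

*Then there is a model $M\in\mathcal M$, not depending on $N$, at which $(\mathbf T_N-G(M))/\rho_N$ is not bounded in probability. Its support is the closure of its interior, and $F_1,F_2\in C^\infty(\mathcal U)$.*

### D. Proof Sketches of Theorems 2 and 3

We remove random cubes of side $\ell$ and total volume of order $\delta$. We then raise both densities by the smooth factor that restores their expected values exactly. This changes $G$ by a multiple of $\delta$ determined by $\Delta$.

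Since the expected densities are unchanged, evidence of the holes must come from observations within distance of order $\ell$ of one another. That evidence stays bounded when $N^2\delta^2\ell^d$ does. Theorem 1 allows $\delta\asymp\ell^r$, and the two constraints give $\delta\asymp N^{-2r/(2r+d)}$. For Theorem 3 we repeat the construction in disjoint regions, along a sparse sequence of sample sizes, with summable costs.

## III. Weighted Ensemble Estimation

Assume $N_1=N$; otherwise exchange the samples and the arguments of $\varphi$. Let $P_i$ be the law with density $f_i$, and let $\hat P_i$ be its empirical measure. Put

$$\theta=\min\Big(\frac12,\frac{2s}{2s+d}\Big),\qquad h=N^{-2\theta/(r+\theta d)}.$$

### A. An Ensemble of Pair Statistics

When $r<d/2\le s$, we have $Nh^d\to0$. Most kernel windows are then empty, and a kernel density estimate cannot be inserted into $g$. We therefore apply the ensemble to a quadratic statistic. For a bounded function $w$, define

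$$\hat U_h(w)=\frac1{N(N-1)h^d}\sum_{i\ne j}w(\mathbf Y_i)K\Big(\frac{\mathbf Y_j-\mathbf Y_i}h\Big),\qquad \hat U(w)=\sum_{l=1}^r(-1)^{l-1}\binom rl\hat U_{lh}(w).$$

The weights sum to one and cancel the powers $h,\dots,h^{r-1}$. The statistic $\hat U(w)$ estimates $P_1(F_1w)$.

### B. The Estimator

Let $R=F_2/F_1$ and $\psi(x,z)=\varphi(x,xz)/x$, so that $G=P_1(\psi(F_1,R))$. Pilot estimates $\hat F$ and $\hat R$ minimize, respectively,

$$\hat P_1(W^2)-2\hat U(W)\qquad\text{and}\qquad\hat P_1(W^2)-2\hat P_2(W)$$

over convex sets of splines $W$, specified in Lemma 4. Up to additive constants, these criteria estimate $P_1((W-F_1)^2)$ and $P_1((W-R)^2)$. Neither requires integration over $S$.

Write $\hat\psi,\hat\psi_x,\hat\psi_z$ for $\psi$ and its derivatives evaluated at $(\hat F,\hat R)$. On data independent of the pilots, compute

$$\mathbf T=\hat P_1\big(\hat\psi-\hat F\hat\psi_x-\hat R\hat\psi_z\big)+\hat U(\hat\psi_x)+\hat P_2(\hat\psi_z).\tag{4}$$

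Split each sample into six nearly equal blocks, and normalize each statistic by its block size. Five blocks give five independent pairs of pilots. The sixth is used to evaluate (4) for each pair. The estimator $\tilde{\mathbf G}$ is the median of the five values. It uses $r,s,\epsilon_0,\epsilon_\infty$ and $K_H$, but neither $S$ nor $A$.

### C. Uniform Convergence Rates

**Theorem 4.** *For every smooth $g$ and all large $N_1,N_2$,*

$$\sup_{M\in\mathcal M}\mathbb E\big[(\tilde{\mathbf G}-G)^2\big]\le C\big(n^{-2\theta}+N^{-4r\theta/(r+\theta d)}\big).$$

*For $s\ge d/2$ the right side is $C(n^{-1}+N^{-4r/(2r+d)})$. If $\varphi$ is a quadratic form and $N_1=N_2$, a combination of the statistics $\hat U(1)$ attains this last bound for every $s\ge r$.*

If $g$ is a function of $x/y$, then $\psi_x=0$ and neither $\hat F$ nor $\hat U$ enters (4). The proof then gives $Cn^{-2\theta}$ with no boundary condition. So scale dependence cannot be omitted from the lower bounds.

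### D. Central Limit Theorem

**Theorem 5.** *Let $r>d/2$ and $N_1=N_2=N$. Use five pilot blocks of size $\lfloor N/\ln N\rfloor$, and evaluate (4) on the remaining data. Then $\tilde{\mathbf G}$ satisfies (3) at every model, where $\chi_1$ and $\chi_2$ are the centered versions of $\varphi_x(F_1,F_2)$ and $\varphi_y(F_1,F_2)$. In particular,*

$$\sqrt N(\tilde{\mathbf G}-G)\ \Rightarrow\ \mathcal N\big(0,\,P_1(\chi_1^2)+P_2(\chi_2^2)\big).$$

These are the same influence functions as for a known support [18].

## IV. Optimal MSE Rate

Theorems 2–5 give the following.

**Corollary 1.** *Let $g$ be scale dependent and $N_1=N_2=N$. For every $s\ge r$, the possibilities on $\mathcal M$ are:*

| Boundary order | MSE $O(1/N)$ at every model | Asymptotically linear at every model |
|---|---|---|
| $r<d/2$ | impossible | impossible |
| $r=d/2$ | attained, uniformly | impossible |
| $r>d/2$ | attained, uniformly | attained |

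*If $r\le d/2\le s$, then $\mathcal R(N,N)\asymp N^{-4r/(2r+d)}$. For the $L_2^2$ divergence, $\mathcal R(N,N)\asymp N^{-1}+N^{-4r/(2r+d)}$ for all $s\ge r\ge1$.*

**Corollary 2.** *Let $g$ be scale dependent and $s\ge\max(r,d/2)$. If neither $\varphi_x$ nor $\varphi_y$ is constant on $(\epsilon_0,\epsilon_\infty)^2$, then for large $N_1,N_2$,*

$$\mathcal R(N_1,N_2)\asymp\frac1{\min(N_1,N_2)}+\max(N_1,N_2)^{-4r/(2r+d)}.$$

Thus the cost of the unknown support is set by the larger sample alone.

With $r=\lfloor s\rfloor$, as in [5], the exact condition for the parametric rate is $\lfloor s\rfloor\ge d/2$ for scale dependent $g$. This condition suffices for every smooth $g$, whereas [5] requires $s\ge d$ for general integrands.

The condition also corrects the statement in [5, Appendix A] that $s>d/2$ suffices for integrands with monomial derivatives. Let $d\ge5$ be odd, let $d/2<s<(d+1)/2$, and take the uniform kernel and $g=x^\alpha y^\beta$ with $\alpha+\beta\ne0$. Then $r=(d-1)/2$, and the minimax MSE is of order $N^{-(2d-2)/(2d-1)}$. By Theorem 3(a), every estimator misses the parametric rate at some fixed model.

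The discrepancy arises because $\mathcal A.5$ supplies a boundary remainder $o(h^{\lfloor s\rfloor})$, which the bias formula of [5] records as $O(h^s)$. This example does not concern the Kullback–Leibler or Rényi divergences, whose integrands are functions of $x/y$.

## V. Conclusion

For scale dependent functionals of densities bounded above and below, with $s\ge r$, the order of the boundary expansion decides whether the parametric rate is possible. The threshold is $d/2$, and additional smoothness of the densities does not lower it. At the threshold, the parametric rate is attainable and asymptotic linearity at every model is not.

One case of the rate remains open. For nonquadratic, scale dependent functionals with $s<d/2$, our bounds place the MSE exponent between $4r\theta/(r+\theta d)$ and $4r/(2r+d)$. When $s=r$ the first is $8r/(2r+3d)$, which already exceeds the exponents below $2r/d$ stated in [5].

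## Appendix A. Proof of Theorem 1 (Boundary Conditions)

Fix $p$ and $t$, and put $k=r-q$. By homogeneity, assume the coefficients of $p$ have $C^k$ norm at most one. Constants in this appendix may depend on $t$.

*One hole.* Let $H=\prod_i(b_i,b_i+\ell)$ be a hole. For $0<h<\ell$ put

$$D_H(h)=\int_{x\notin H}\Big(\int K(u)p_x(u)1_{\{x+hu\in H\}}\,du\Big)^tdx.$$

Only points within distance $h/2$ of $H$ contribute. Split the range of each coordinate into three intervals, parametrized by $z_i\in[-\frac12,\frac12]$ as

$$x_i=b_i+hz_i,\qquad x_i=b_i+\tfrac\ell2+(\ell-h)z_i,\qquad x_i=b_i+\ell+hz_i.$$

On each of the resulting $3^d$ boxes, the indicators of $x\notin H$ and $x+hu\in H$ depend on $(z,u)$ and not on $h$. The Jacobian is $h^j(\ell-h)^{d-j}$, where $j$ counts the end intervals. The box with $j=0$ contributes nothing.

The point $x$ is affine in $h$ with bounded slope. Hence $D_H$ extends to a $C^k$ function on $[0,\ell)$, with

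$$D_H(0)=0,\qquad |D_H^{(i)}|\le C\ell^{d-i}\quad(0\le i\le k).\tag{5}$$

The same substitution, with inside and outside exchanged, proves (1) for $\mathcal U$.

*One perforation.* Let $S'$ be a perforation of $S$ with cost $a$, and let $D=v_{S'}-v_S$. The inner integral in (1) is bounded. Removing the holes changes it by at most $Ca\ell^r$ in $L_1(dx)$. Therefore $|D(h)|\le Ca\ell^r$ for all $h$.

For $h<\ell$, a kernel window meets at most one hole, and cannot meet both a hole and the complement of $S$. Thus $D=\sum_HD_H$, a sum of at most $a\ell^{r-d}$ terms. By (5), $|D^{(i)}|\le Ca\ell^{r-i}$ on $[0,\ell)$.

Let $\pi(h)=\sum_{i=1}^kd_ih^i$ be the Taylor polynomial of $D$ at zero. Then

$$|d_i|\le Ca\ell^{r-i}\le Ca,\qquad |D(h)-\pi(h)|\le Cah^k\quad(h>0),\qquad D(h)-\pi(h)=o(h^k).\tag{6}$$

For $h<\ell$, the middle bound is Taylor's theorem. For $h\ge\ell$, it follows from $|D|+|\pi|\le Ca\ell^r(h/\ell)^k$.

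*Many perforations.* By dominated convergence, $v_{S_j}(h)\to v_S(h)$ for each $h$. So $v_S=v_{\mathcal U}+\sum_jD_j$. By (6), the coefficients of $\sum_j\pi_j$ converge absolutely. The functions $h^{-k}(D_j-\pi_j)$ tend to zero as $h\to0$ and are bounded by the summable sequence $Ca_j$. Their sum therefore tends to zero, which proves (1). Summing (6) for $t=1$ gives the bound on $A_r(S)$. ∎

## Appendix B. Proof of Theorem 2 (Minimax Lower Bound)

### A. A Random Perforation

Assume $r\le d/2$ and $N_1=N_2=N$. Let $M$ be a simple model. Let $B\subset S$ be an open cube on which $\Delta(F_1,F_2)$ does not vanish. Choose a nonzero $\beta\in C_c^\infty(B)$ with $0\le\beta\le1$. Then $\int\beta<1$, and

$$\kappa=\int\beta\,\Delta(F_1,F_2)\,dx\ne0.$$

Fix $a,b>0$, and define $\ell$ and $\delta$ by $\delta=a\ell^r$ and $N^2\delta^2\ell^d=b$. As $N\to\infty$,

$$\delta=(a^db^r)^{1/(2r+d)}N^{-2r/(2r+d)},\qquad N\ell^d=O(1),\qquad \delta\ell^d=o(N^{-1}),\qquad\delta\ell^d=o(\delta^2).\tag{7}$$

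Draw a Poisson process with intensity $\delta\ell^{-d}\beta$. Keep each point that has no other point within distance $2\ell$. Let $\mathbf Z$ be the union of the open cubes of side $\ell$ centered at the kept points. These cubes are disjoint, so the Mecke formula gives

$$\gamma(x):=\Pr(x\in\mathbf Z)=\delta\int_{[-\frac12,\frac12]^d}\beta(x+\ell z)\exp\Big(-\delta\int_{[-2,2]^d}\beta(x+\ell z+\ell z')\,dz'\Big)dz.$$

Thus $0\le\gamma\le\delta$, $\|\gamma\|_j=O(\delta)$ for every $j$, and $\gamma/\delta\to\beta$ uniformly. Take $N$ so large that $\delta\le1/2$, and put

$$\xi=\frac{1-1_{\mathbf Z}}{1-\gamma},\qquad\nu_i=\int f_i\xi,\qquad S'=S\setminus\mathbf Z,\qquad F_i'=\frac{F_i}{(1-\gamma)\nu_i}.$$

The triple $M'=(S',F_1',F_2')$ has probability densities $f_i'=f_i\xi/\nu_i$. Let $\Pr'$ be the joint law of $\mathbf Z$ and of samples drawn from $M'$.

**Lemma 2.** *As $N\to\infty$, the following hold.*

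1. *With probability tending to one, $S'$ is a perforation of $S$ with cost $a$. Also $F_i'\to F_i$ in probability in every $C^j$ norm.*
2. *$G(M')-G(M)=\delta(\kappa+o_P(1))$.*
3. *If $\chi\in L_2(f_i)$ and $\int\chi f_i=0$, then $\int\chi f_i'=o_P(N^{-1/2})$.*
4. *If events $E_N$ depend only on the samples and $\Pr_M(E_N)\to0$, then $\Pr'(E_N)\to0$.*

*Proof.* We have $\mathbb E\xi(x)=1$, $|\xi-1|\le1$ and $\mathbb V[\xi(x)]\le2\delta$. The value $\xi(x)$ depends only on Poisson points within distance $5\ell/2$ of $x$. Hence

$$|\mathrm{Cov}(\xi(x),\xi(y))|\le2\delta\,1_{\{\|x-y\|\le5\ell\}},\qquad\mathbb V\Big[\int_{\mathcal U}w\xi\Big]\le C\delta\ell^d\int_{\mathcal U}w^2.\tag{8}$$

By (7) and (8), $\nu_i=1+o_P(\delta)$ and $|\mathbf Z|=\delta(\int\beta+o_P(1))$. The holes are at least $\ell$ apart, and they lie within distance $\ell/2$ of the compact set $\operatorname{supp}\beta\subset B$. This proves part 1. Part 3 follows from (7) and (8) with $w=\chi f_i$.

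For part 2, write $F=(F_1,F_2)$. Replacing $\nu_i$ by one, and then applying (8), gives

$$G(M')=\int_S\xi\,(1-\gamma)\,\varphi\Big(\frac F{1-\gamma}\Big)+o_P(\delta)=\int_S(1-\gamma)\,\varphi\Big(\frac F{1-\gamma}\Big)+o_P(\delta).$$

The last integrand is $\varphi(F)+\gamma\Delta(F)+O(\delta^2)$. This proves part 2.

For part 4, replace the samples by Poisson processes. Their intensities are $2Nf_i$ under $M$, and $2Nf_i\xi$ under $M'$. In both cases each process has at least $N$ points with probability tending to one. Listing the points in random order and keeping the first $N$ then produces samples from $f_i$ or $f_i'$, respectively.

Given $\xi$, the likelihood ratio of the two Poisson experiments is

$$L_\xi=\exp\Big(-2N\int(f_1+f_2)(\xi-1)\Big)\prod_{x}\xi(x),$$

where the product runs over the points of both processes. For an independent copy $\tilde\xi$ of $\xi$, averaging over the Poisson data under $M$ gives

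$$\mathbb E_M[L_\xi L_{\tilde\xi}]=e^{W},\qquad W=2N\int(f_1+f_2)(\xi-1)(\tilde\xi-1).$$

The Cauchy–Schwarz inequality now yields

$$\Pr{}'(E_N)\le\big(\mathbb E[e^W]\Pr{}_M(E_N)\big)^{1/2}+o(1).$$

It remains to bound $\mathbb E[e^W]$. Cover $\mathcal U$ by $O(\ell^{-d})$ grid cubes $I$ of side $\ell$, and split the integral as $W=\sum_IW_I$. By independence of $\xi$ and $\tilde\xi$, and by (8),

$$\mathbb EW_I=0,\qquad|W_I|\le CN\ell^d,\qquad\mathbb EW_I^2\le CN^2\ell^{2d}\delta^2.$$

Color the cubes by their grid indices modulo 7. Variables of the same color are independent. Apply Hölder's inequality over the $7^d$ colors, and then use $e^x\le1+x+x^2e^{|x|}$. This gives

$$\mathbb E[e^W]\le\prod_I\big(\mathbb E[e^{7^dW_I}]\big)^{7^{-d}}\le\exp\big(Ce^{CN\ell^d}N^2\delta^2\ell^d\big).$$

The right side is bounded, since $N\ell^d=O(1)$ and $N^2\delta^2\ell^d=b$. ∎

### B. Completion of the Proof

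Any finite list of points of $(\epsilon_0,\epsilon_\infty)^2$ is attained by some pair of smooth densities on $\mathcal U$ whose values stay in that square. To construct the pair, modify the constant one on small disjoint cubes, and restore the integrals with small smooth corrections elsewhere.

By scale dependence, there are therefore a simple model $M_0$ with support $\mathcal U$ and an open cube $B_0$ on which $|\Delta(F_1,F_2)|$ is bounded below by a positive constant. For $K_H$ large enough, $M_0$ satisfies all the inequalities defining $\mathcal M$ strictly.

Apply Lemma 2 to $M_0$ with $b=1$ and small $a$. By part 1 and Theorem 1, $M'\in\mathcal M$ with probability tending to one.

Suppose that some estimators $\mathbf T_N$ have maximal risk $o(\delta^2)$ along a subsequence. Along it, $\mathbf T_N-G(M')=o_P(\delta)$ under $\Pr'$. Also $\mathbf T_N-G(M_0)=o_P(\delta)$ under $M_0$, and hence under $\Pr'$ by part 4. This contradicts part 2. Thus $\liminf\mathcal R(N,N)/\delta^2>0$. The first assertion follows from (7) and $\mathcal R(N_1,N_2)\ge\mathcal R(N,N)$.

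For the second assertion, choose a smooth pair on $\mathcal U$ as above for which $\varphi_x(F_1,F_2)$ is nonconstant. Let $\eta$ be this function minus its integral. Replacing $F_1$ by $F_1+N_1^{-1/2}\eta$ changes $G$ by $N_1^{-1/2}(\int\eta^2+o(1))$. The Kullback–Leibler divergence between the two sample laws is bounded, whatever $N_2$ is. Le Cam's two-point bound gives $\mathcal R\ge c/N_1$. The argument for $N_2$ is the same. ∎

## Appendix C. Proof of Theorem 3 (Fixed Support)

In case (a), we may assume that $\mathbf T_N-G=O_P(\rho_N)$ at every simple model in $\mathcal M$. Otherwise one of those models proves the theorem.

*One step.* Fix a simple $M\in\mathcal M$, a cube $B$ as in Appendix B, and numbers $a,J>0$. We claim that for some $b$,

$$\liminf_{N\to\infty}\Pr{}'\big(|\mathbf T_N-G(M')|>J\rho_N\big)\ge0.9.\tag{9}$$

In case (a), take $b=1$, so that $\rho_N=o(\delta)$. Part 4 of Lemma 2 gives $\mathbf T_N-G(M)=o_P(\delta)$ under $\Pr'$. Part 2 then gives (9).

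In case (b), part 4 shows that the expansion (3) at $M$ remains valid under $\Pr'$. Given $\mathbf Z$, its linear term has mean $o_P(N^{-1/2})$ by part 3. With probability tending to one, $f_i'\le2f_i$. On that event the conditional variance of the linear term is at most $2(P_1(\chi_1^2)+P_2(\chi_2^2))/N$, a bound that does not depend on $b$. On the other hand,

$$\sqrt N\,\big(G(M')-G(M)\big)\to\kappa\,a^{1/2}b^{1/4}$$

in probability. For large $b$, Chebyshev's inequality gives (9).

*Iteration.* Start from $M_0$ and $B_0$ of Appendix B. Choose open cubes $B_1,B_2,\ldots\subset B_0$ with disjoint closures that shrink to a point. Fix small constants $a_0,\vartheta>0$.

At stage $j$, apply (9) to $M_{j-1}$ and $B_j$, with $a=a_02^{-j}$ and $J=j+1$. By (9) and part 1 of Lemma 2, we can choose a sample size $N(j)$, larger than all earlier ones, and a realization $M_j=(S_j,F_1^j,F_2^j)$ with three properties:

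- $S_j$ is a perforation of $S_{j-1}$ with cost $a_02^{-j}$, and its new holes lie in $B_j$.
- $\Pr_{M_j}\big(|\mathbf T_{N(j)}-G(M_j)|>(j+1)\rho_{N(j)}\big)\ge3/4$.
- The change is small:

$$|S_{j-1}\setminus S_j|+\sum_{i=1}^2\|F_i^j-F_i^{j-1}\|_{j+\lceil s\rceil}\le\vartheta\,2^{-j}\min\Big\{1,\ \min_{k<j}\rho_{N(k)},\ \min_{k<j}\frac1{N(k)}\Big\}.\tag{10}$$

For small $a_0$ and $\vartheta$, Theorem 1 and (10) keep every $M_j$ in $\mathcal M$. They also keep $\Delta(F_1^j,F_2^j)$ away from zero on $B_0$. So the induction continues.

By (10), the functions $F_i^j$ converge in every $C^k$ norm. Their limits and $S=\bigcap_jS_j$ form a model $M$, which belongs to $\mathcal M$ by Theorem 1. The holes have disjoint closures and accumulate at only one point. Hence $S$ is the closure of its interior.

Summing (10) over the stages after $j$ gives $|G(M)-G(M_j)|\le C\vartheta\rho_{N(j)}$. It also bounds by $C\vartheta$ the total variation distance between the laws of the samples of size $N(j)$ under $M$ and $M_j$. If $C\vartheta\le1/4$, then

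$$\Pr{}_M\big(|\mathbf T_{N(j)}-G(M)|>j\rho_{N(j)}\big)\ge\tfrac12\qquad\text{for every }j.\qquad∎$$

## Appendix D. Proof of Theorem 4 (Uniform MSE)

**Lemma 3.** *Let $rh\le1$ and $m=\min(N,N^2h^d)$. Uniformly on $\mathcal M$,*

$$|\mathbb E\hat U(w)-P_1(F_1w)|\le C\|w\|_rh^r,\qquad\mathbb V[\hat U(w)]\le CP_1(w^2)/m.$$

*The first bound holds for $w\in C^r(\mathcal U)$, and the second for all bounded measurable $w$.*

*Proof.* We have

$$\mathbb E\hat U_h(w)=\int_Sw(x)F_1(x)\int K(u)f_1(x+hu)\,du\,dx.$$

For $x+hu\in S$, expand $F_1(x+hu)$ about $x$ to degree $r-1$. With $w_\alpha=wF_1D^\alpha F_1/\alpha!$, this gives

$$\mathbb E\hat U_h(w)=\sum_{|\alpha|<r}h^{|\alpha|}\Big(\int K(u)u^\alpha du\int_Sw_\alpha\,dx-v_S(h;w_\alpha u^\alpha,1)\Big)+O(\|w\|_0h^r).$$

Here $\|w_\alpha\|_{r-|\alpha|}\le C\|w\|_r$. By (2), the right side is a polynomial in $h$ of degree less than $r$, plus $O(\|w\|_rh^r)$. Its constant term is $P_1(F_1w)$. The ensemble weights cancel its other terms.

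For the variance, put $K_h=h^{-d}K(\cdot/h)$ and consider the kernel $w(x)K_h(y-x)$ of the U-statistic. Its second moment is at most $Ch^{-d}P_1(w^2)$. Its conditional mean given $x$ is at most $\epsilon_\infty|w(x)|$ in absolute value. Its conditional mean given $y$ is $(K_h*(wf_1))(y)$, whose second moment is at most $\epsilon_\infty^2P_1(w^2)$ by Young's inequality. Hoeffding's decomposition gives the stated bound. ∎

**Lemma 4.** *Let $P$ be a probability measure on $\mathcal U$. Let $H$ satisfy $0<c_0\le H\le c_1$ and $\|H\|_s\le C$. Let $\hat P$ and $\hat L$ be random linear functionals such that, for some $m\ge1$ and $b\ge0$,*

$$\mathbb E\hat P(w)=P(w),\qquad\mathbb V[\hat P(w)]+\mathbb V[\hat L(w)]\le CP(w^2)/m$$

*for all bounded measurable $w$, and*

$$|\mathbb E\hat L(w)-P(Hw)|\le b\|w\|_r$$

*for all $w\in C^r(\mathcal U)$. Then there is an estimator $\hat H$ with $c_0/2\le\hat H\le2c_1$ and $\|\hat H\|_r\le C$ such that*

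$$\mathbb E\,P\big((\hat H-H)^2\big)\le C\big(b+m^{-2s/(2s+d)}\big).$$

*Proof.* Divide $\mathcal U$ into $k^d$ equal cubes, where $k=k_0+\lceil m^{1/(2s+d)}\rceil$. Let $V_D$ be the space of piecewise polynomials on this grid with degree at most $D$ in each variable. Put $D=2\lfloor s\rfloor+1$ and

$$\mathcal W=\{W\in V_D\cap C^r(\mathcal U):\ c_0/2\le W\le2c_1,\ \|W\|_r\le C_1\}.$$

Let $\hat H$ be a measurable minimizer of $\hat P(W^2)-2\hat L(W)$ on this compact convex set.

We first find a good approximation to $H$ in $\mathcal W$. Let $\{\omega_j\}$ be the partition of unity by tensor B-splines of degree $\lfloor s\rfloor+1$ on the grid. Let $Q_j$ be the Taylor polynomial of $H$ of degree $\lfloor s\rfloor$ at a point of $\mathcal U\cap\operatorname{supp}\omega_j$. Put $H_*=\sum_j\omega_jQ_j$.

By the Leibniz rule, the derivatives of order $i\le r$ of $H_*-H=\sum_j\omega_j(Q_j-H)$ are $O(k^{i-s})$. Thus $\|H_*-H\|_0\le Ck^{-s}$, and $H_*\in\mathcal W$ if the constants $k_0$ and $C_1$ are large enough.

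Next define

$$\zeta=\sup\big\{|\hat P(w)-P(w)|+|\hat L(w)-\mathbb E\hat L(w)|:\ w\in V_{2D},\ P(w^2)\le1\big\}.$$

Both centered functionals vanish almost surely on the finite-dimensional subspace where $P(w^2)=0$. Expanding in an $L_2(P)$-orthonormal basis of a complement gives $\mathbb E\zeta^2\le Ck^d/m$.

Both $\hat H-H_*$ and $\hat H^2-H_*^2$ belong to $V_{2D}$, and $|\hat H^2-H_*^2|\le C|\hat H-H_*|$. By minimality of $\hat H$,

$$\begin{aligned}P((\hat H-H)^2)-P((H_*-H)^2)&\le(P-\hat P)(\hat H^2-H_*^2)+2\hat L(\hat H-H_*)-2P(H(\hat H-H_*))\\&\le C\zeta\,P((\hat H-H_*)^2)^{1/2}+Cb.\end{aligned}$$

Hence $P((\hat H-H)^2)\le C(k^{-2s}+\zeta^2+b)$. Taking expectations proves the lemma. ∎

*Proof of Theorem 4.* Put $m=\min(N,N^2h^d)$ and $\tau=n^{-\theta}+h^r$. Our choice of $h$ gives $(N^2h^d)^{-\theta}=h^r$, so $m^{-\theta}\le\tau$.

Apply Lemma 4 twice with $P=P_1$. For $H=F_1$, use $\hat L=\hat U$, with the bounds from Lemma 3. For $H=R$, use $\hat L=\hat P_2$, with $b=0$ and with $n$ in place of $m$. The pilot error

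$$\mathcal E=P_1\big((\hat F-F_1)^2+(\hat R-R)^2\big)$$

then satisfies $\mathbb E\mathcal E\le C\tau$.

The function $\hat\psi_x$ has bounded $C^r$ norm. By Lemma 3 and Taylor's theorem, the conditional mean of (4) given the pilots is

$$P_1\big(\hat\psi+\hat\psi_x(F_1-\hat F)+\hat\psi_z(R-\hat R)\big)+O(h^r)=G+O(\mathcal E+h^r).\tag{11}$$

Its conditional variance is at most $C(1/m+1/n)\le C\tau^2$.

The five values of (4) therefore satisfy $|\mathbf T_j-G|\le|\mathbf V_j|+C(\mathcal E_j+h^r)$, where $\mathbb E\mathbf V_j^2\le C\tau^2$ and the $\mathcal E_j$ are independent. It follows that

$$|\tilde{\mathbf G}-G|\le\max_j|\mathbf V_j|+C\big(\operatorname{med}_j\mathcal E_j+h^r\big).$$

The median of the $\mathcal E_j$ exceeds $t\tau$ only if three of them do. By Markov's inequality and independence, this has probability at most $Ct^{-3}$. So the median has second moment at most $C\tau^2$. The MSE is therefore at most $C\tau^2$, as claimed.

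Finally, suppose that $\varphi$ is a quadratic form and $N_1=N_2$. Then $G$ is a linear combination of the integrals of $f_1^2$, $f_2^2$ and $((f_1+f_2)/2)^2$. A sample from $(f_1+f_2)/2$ is obtained by choosing $\mathbf Y_j$ or $\mathbf X_j$ with a fair coin for each $j$. Apply Lemma 3 to each of the three densities, with $w=1$ and $h=N^{-2/(2r+d)}$. No pilot is needed. ∎

## Appendix E. Proof of Theorem 5 (CLT)

Here $s\ge r>d/2$ and $h=N^{-2/(2r+d)}$. Thus $h^r=o(N^{-1/2})$, and $Nh^d$ grows as a positive power of $N$. Lemmas 3 and 4 give

$$\mathbb E\mathcal E\le C\big(h^r+(N/\ln N)^{-2s/(2s+d)}\big)=o(N^{-1/2}).$$

By (11), the conditional bias of (4) is $o_P(N^{-1/2})$.

In the centered part of (4), replace $(\hat F,\hat R)$ by $(F_1,R)$. By Lemma 3, the change has conditional variance at most $C\mathcal E/N$. It is therefore $o_P(N^{-1/2})$.

Put $w=\psi_x(F_1,R)$. The degenerate part of each $\hat U_{lh}(w)$ has variance $O(N^{-2}h^{-d})=o(1/N)$. Its linear part is the centered empirical mean of

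$$w(x)\int K(u)f_1(x+lhu)\,du+\big(K_{lh}*(wf_1)\big)(x).$$

By continuity of translations in $L_2$, this function converges to $2wF_1$ in $L_2(P_1)$. The ensemble weights sum to one. So the coefficients of the two centered empirical measures in (4) are, in the limit,

$$\psi+F_1\psi_x-R\psi_z=\varphi_x(F_1,F_2),\qquad\psi_z=\varphi_y(F_1,F_2).$$

The pilot blocks contain $o(N)$ observations. Restoring them to the centered empirical means changes those means by $o_P(N^{-1/2})$. All five values of (4) thus have the same expansion (3), and so does their median. ∎
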